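# Short Transversality Proofs for Probability-one Homotopies in Model Order Reduction

Claude

*Autonomous unpublished manuscript*

*Transversality of homotopies for H² model reduction is derived from the identity $U_1W_1=I$ and from uniqueness for a Lyapunov equation.*

**Key Words**—Canonical form; H² optimal model order reduction; probability-one homotopy; transversality.

**Abstract**—The main result of Wang, Bernstein and Watson on homotopies for H² model reduction is that the homotopy maps are transversal to zero. For the pseudogramian map, their theorem is proved here as stated, by writing down three variations. For maps built on canonical forms, with the gramians taken to be those of the deformed system, one short argument replaces the separate rank computations. It covers the input normal form. It also covers Ly's form, without the earlier rank assumption, wherever no two diagonal blocks share an eigenvalue. That restriction cannot be dropped, and the input normal form theorem is false if the gramians are not deformed.

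## 1. INTRODUCTION

A probability-one homotopy method solves a nonlinear system by following a zero curve of a map that depends on a random parameter. The curves are smooth for almost every parameter if the map is transversal to zero (Chow *et al.*, 1978). For H² model reduction, homotopies have been built on the optimal projection equations ((Hyland and Bernstein, 1985), (Žigić *et al.*, 1993)) and on canonical forms ((Kabamba, 1985), (Ly *et al.*, 1985), (Ge *et al.*, 1994)).

Transversality of these maps is the main result of Wang, Bernstein and Watson, cited below as WBW. They write blocks of each Jacobian matrix as Kronecker products and compute their ranks. For canonical forms they also use a lemma that compares gramians in two bases and asserts that their off-diagonal blocks have full rank.

Related work concerns generic properties of the stationary points of the H² error (Baratchart, 1986). For single-input single-output systems with generic numerator and denominator, Lagauw *et al.* (2026) show by algebraic geometry that these points are simple. In the homotopy setting there may be several inputs and outputs, and the state matrix is fixed.

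The purpose of this paper is to prove transversality without Kronecker products and without the rank lemma. The results correspond to those of WBW as follows.

1. The pseudogramian theorem (WBW, Theorem 4.2) is proved exactly as stated. The triangular pattern in the proof is theirs, but no rank has to be computed.
2. The input normal form theorem (WBW, Theorem 4.5) has two readings. The gramians may be those of the deformed system, as in their Section 5.2, or be frozen at the given system, as in the differentiation in their Section 4.2. The theorem is proved in full under the first reading and disproved under the second.
3. For Ly's form (WBW, Lemma 4.6) with deformed gramians, the same argument removes their rank assumption. It applies where no two diagonal blocks share an eigenvalue, and the conclusion can fail elsewhere.

Sections 2 and 3 fix notation, and Section 4 contains the transversality proofs. Section 5 gives the counterexamples and a short derivation of the projective path theorem of WBW. Section 6 is a summary.

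## 2. H² OPTIMAL MODEL ORDER REDUCTION

Let $A\in\mathbf R^{n\times n}$ be asymptotically stable, let $p=(B,C)\in\mathbf R^{n\times m}\times\mathbf R^{l\times n}$, and let $V$, $R$ be symmetric positive definite weights. The system $(A,B,C)$ need not be minimal. Let $\mathcal S$ be the open set of asymptotically stable, controllable and observable triples $\theta=(A_m,B_m,C_m)$ of order $n_m<n$. Put

$$\tilde A=\begin{pmatrix}A&0\\0&A_m\end{pmatrix},\qquad \tilde B=\begin{pmatrix}B\\B_m\end{pmatrix},\qquad \tilde C=\begin{pmatrix}C&-C_m\end{pmatrix},$$

and define the gramians by

$$\tilde A\tilde Q+\tilde Q\tilde A^T+\tilde BV\tilde B^T=0,\qquad \tilde A^T\tilde P+\tilde P\tilde A+\tilde C^TR\tilde C=0.\tag{2.1}$$

The problem is to minimize the smooth function $J(\theta,p)=\operatorname{tr}(\tilde Q\tilde C^TR\tilde C)$ over $\theta\in\mathcal S$. With

$$\tilde Q=\begin{pmatrix}Q_1&X\\X^T&Q\end{pmatrix},\qquad \tilde P=\begin{pmatrix}P_1&-Y\\-Y^T&P\end{pmatrix},$$

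the blocks $Q_1$, $P_1$ do not depend on $\theta$, the blocks $Q$, $P$ are positive definite, and

$$AX+XA_m^T+BVB_m^T=0,\tag{2.2}$$
$$A_mQ+QA_m^T+B_mVB_m^T=0,\tag{2.3}$$
$$A^TY+YA_m+C^TRC_m=0,\tag{2.4}$$
$$A_m^TP+PA_m+C_m^TRC_m=0.\tag{2.5}$$

Throughout, $\delta$ denotes a directional derivative and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. The following calculation goes back to Wilson (1970).

**Lemma 2.1.** The gradients of $J/2$ with respect to $A_m$, $B_m$, $C_m$ are

$$H_A=PQ-Y^TX,\qquad H_B=(PB_m-Y^TB)V,\qquad H_C=R(C_mQ-CX).\tag{2.6}$$

Those with respect to $B$, $C$ are

$$(P_1B-YB_m)V,\qquad R(CQ_1-C_mX^T).\tag{2.7}$$

*Proof.* By (2.1), $\operatorname{tr}(\delta\tilde Q\,\tilde C^TR\tilde C)=-\operatorname{tr}[(\tilde A\,\delta\tilde Q+\delta\tilde Q\,\tilde A^T)\tilde P]$. Substituting the derivative of the first equation in (2.1) gives

$$\tfrac12\delta J=\langle\tilde P\tilde Q,\delta\tilde A\rangle+\langle\tilde P\tilde BV,\delta\tilde B\rangle+\langle R\tilde C\tilde Q,\delta\tilde C\rangle .$$

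Now read off the blocks. Q. E. D.

A change of basis $\theta\mapsto(TA_mT^{-1},TB_m,C_mT^{-1})$ preserves $J$ and sends $X,Q,P$ to $XT^T$, $TQT^T$, $T^{-T}PT^{-1}$. Taking $T=e^{tS}$ with $S\in\mathbf R^{n_m\times n_m}$ gives the direction

$$S\cdot\theta=(SA_m-A_mS,\ SB_m,\ -C_mS),$$

along which

$$\delta J=0,\qquad \delta X=XS^T,\qquad \delta Q=SQ+QS^T,\qquad \delta P=-S^TP-PS.\tag{2.8}$$

## 3. PROBABILITY-ONE HOMOTOPIES

Let $\rho(\lambda,x,a)\in\mathbf R^N$ be a $C^2$ map, where $0\le\lambda<1$, the unknown $x$ ranges over an open subset of $\mathbf R^N$, and the parameter $a$ ranges over a Euclidean space.

**Definition 3.1.** The map $\rho$ is *transversal to zero* if its derivative $D\rho$ with respect to $(\lambda,x,a)$ is onto at every zero of $\rho$.

In that case $\rho(\cdot,\cdot,a)$ has the same property for almost every $a$, so its zero set is a union of disjoint smooth curves (Chow *et al.*, 1978). Whether a curve joins $\lambda=0$ to $\lambda=1$ is a separate question.

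## 4. TRANSVERSALITY OF THE HOMOTOPY MAPS

### 4.1. The homotopy based on pseudogramians

The unknowns are $W_1\in\mathbf R^{n\times n_m}$, $U_1\in\mathbf R^{n_m\times n}$ and $\Sigma\in\mathbf R^{n_m\times n_m}$. The parameter $a=(B_i,C_i)$ is an arbitrary pair of $n\times n$ matrices, and $\rho=(F_1,F_2,F_3)$, where

$$\begin{aligned}
F_1&=U_1AW_1\Sigma W_1^T+\Sigma W_1^TA^T+U_1[\lambda BVB^T+(1-\lambda)B_i],\\
F_2&=A^TU_1^T\Sigma+U_1^T\Sigma U_1AW_1+[\lambda C^TRC+(1-\lambda)C_i]W_1,\\
F_3&=U_1W_1-I.
\end{aligned}\tag{4.1}$$

**Theorem 4.1** (WBW, Theorem 4.2). The map (4.1) is transversal to zero for $0\le\lambda<1$.

*Proof.* At a zero, $U_1W_1=I$. So for arbitrary $E_1,E_2,E_3$ of the sizes of $F_1,F_2,F_3$, the derivative $D\rho$ sends

$$\begin{aligned}
\delta B_i=W_1E_1\quad&\text{to}\quad((1-\lambda)E_1,\ 0,\ 0),\\
\delta C_i=E_2U_1\quad&\text{to}\quad(0,\ (1-\lambda)E_2,\ 0),\\
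\delta W_1=W_1E_3\quad&\text{to}\quad(*,\ *,\ E_3).
\end{aligned}$$

These images span the target space. Q. E. D.

### 4.2. Homotopies based on regular parametrizations

Only one property of a canonical form is needed.

**Definition 4.2.** A smooth map $x\mapsto\theta(x)$ from an open subset of $\mathbf R^{n_m(m+l)}$ into $\mathcal S$ is *regular* if, at every $x$, the equation $\theta'(x)v=S\cdot\theta(x)$ forces $v=0$ and $S=0$.

The space of triples has dimension $n_m(m+l)+n_m^2$. For a regular parametrization it is therefore spanned by the directions $\theta'v$ and $S\cdot\theta$.

Now let $a=(B_i,C_i)\in\mathbf R^{n\times m}\times\mathbf R^{l\times n}$, and define

$$p(\lambda)=(B(\lambda),C(\lambda))=\lambda(B,C)+(1-\lambda)a,\qquad \rho(\lambda,x,a)=\tfrac12\nabla_xJ(\theta(x),p(\lambda)).\tag{4.2}$$

**Lemma 4.3.** Suppose $\theta\in\mathcal S$ and $\nabla_\theta J(\theta,p)=0$. Let $\mathcal H$ be the Hessian of $J$ at this point in all the variables $(\theta,p)$. Then $(\delta\theta,0)\in\ker\mathcal H$ if and only if $\delta\theta=S\cdot\theta$ for some $S$.

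*Proof.* Every triple similar to $\theta$ is stationary and has the same $\nabla_pJ$. This proves the "if" part.

For the converse, absorb $V^{1/2}$ into $B,B_m$ and $R^{1/2}$ into $C,C_m$, so that $V=I$ and $R=I$. Stationarity means

$$Y^TX=PQ,\qquad Y^TB=PB_m,\qquad CX=C_mQ.\tag{4.3}$$

By Lemma 2.1, $(\delta\theta,0)\in\ker\mathcal H$ means that (4.3) may be differentiated along $\delta\theta$ and that

$$\delta(XC_m^T)=0,\qquad\delta(YB_m)=0.\tag{4.4}$$

By (2.8) and (4.3), adding $S\cdot\theta$ to $\delta\theta$ adds $PSQ$ to $P\,\delta Q-Y^T\delta X$. So we may assume the first of the equations

$$Y^T\delta X=P\,\delta Q,\qquad X^T\delta Y=Q\,\delta P,\tag{4.5}$$

and the second follows from $\delta(Y^TX)=\delta(PQ)$. It remains to show that $\delta\theta=0$.

By (4.3)–(4.5), $0=Y^T\delta(XC_m^T)=P\,\delta(QC_m^T)$. Hence

$$C\,\delta X=\delta(C_mQ)=0,\tag{4.6}$$

and (2.4) gives $Y^TA\,\delta X=-A_m^TP\,\delta Q$. Differentiating (2.2) and multiplying on the left by $Y^T$ now yields

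$$A_m^TP\,\delta Q=PE,\qquad\text{where }E=\delta Q\,A_m^T+Q\,\delta A_m^T+B_m\,\delta B_m^T.\tag{4.7}$$

The derivative of (2.3) is $E+E^T=0$. Therefore

$$A_m^T(P\,\delta Q\,P)+(P\,\delta Q\,P)A_m=P(E+E^T)P=0.$$

Since $A_m$ is stable, $\delta Q=0$, and (4.6) gives $\delta C_m=0$.

Passing to the dual systems $(A^T,C^T,B^T)$ and $(A_m^T,C_m^T,B_m^T)$ exchanges $X$ with $Y$ and $Q$ with $P$, and preserves (4.3)–(4.5). So $\delta B_m=0$ as well. Then (4.7) reduces to $PQ\,\delta A_m^T=0$, and $\delta A_m=0$. Q. E. D.

**Theorem 4.4.** For every regular parametrization, the map (4.2) is transversal to zero for $0\le\lambda<1$.

*Proof.* At a zero of $\rho$, the gradient $\nabla_\theta J$ is orthogonal to every $\theta'w$ and, by (2.8), to every $S\cdot\theta$. It therefore vanishes, and the chain rule gives

$$v^T\delta\rho=\tfrac12\big\langle\mathcal H(\theta'v,0),\ (\theta'\delta x,\ \delta p(\lambda))\big\rangle.\tag{4.8}$$

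Here $\delta x$ and $\delta p(\lambda)$ can be chosen freely, because $\lambda<1$.

Suppose $v^TD\rho=0$. By (4.8), $\mathcal H(\theta'v,0)$ is orthogonal to every $(\theta'\delta x,\delta p)$. It is also orthogonal to every $(S\cdot\theta,0)$, since $\mathcal H$ is symmetric and annihilates these vectors. Hence it is zero. Lemma 4.3 gives $\theta'v=S\cdot\theta$ for some $S$, and regularity gives $v=0$. Q. E. D.

**Remark 4.4.1.** Neither theorem needs a variation of $\lambda$ or $A$. Both therefore hold when $A$ depends smoothly on $\lambda$ and on further parameters, provided in Theorem 4.4 that it remains stable.

### 4.3. The homotopy based on input normal form

Here $x=(B_m,C_m)$, and $A_m$ and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_{n_m})$ are determined by

$$A_m+A_m^T+B_mVB_m^T=0,\qquad A_m^T\Omega+\Omega A_m+C_m^TRC_m=0\tag{4.9}$$

(Kabamba, 1985). In particular $\omega_j=(C_m^TRC_m)_{jj}/(B_mVB_m^T)_{jj}$. As in WBW, the domain is the open set on which the $\omega_j$ are defined, positive and distinct and $\theta(x)\in\mathcal S$. There $A_m$ is a rational function of $x$, $Q=I$ and $P=\Omega$. The homotopy map of WBW is

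$$\rho=(H_B+M_cB_mV,\ \ H_C+RC_mM_o),\tag{4.10}$$

where the symmetric multipliers $M_c$, $M_o$ are determined by

$$H_A+M_c+\Omega M_o=0,\qquad (A_mM_o)_{jj}=0\ \text{ for all } j.\tag{4.11}$$

Their equations (4.25)–(4.27) are (4.11) solved entry by entry.

**Theorem 4.5** (WBW, Theorem 4.5). With $H_A,H_B,H_C$ and the gramians evaluated for $(A,B(\lambda),C(\lambda))$, the map (4.10) is transversal to zero for $0\le\lambda<1$.

*Proof.* Differentiate the two equations (4.9), take inner products with $M_c$ and $M_o$ respectively, and add. By (4.11) the terms in $\delta\Omega$ vanish, and what remains is

$$\langle H_A,\delta A_m\rangle=\langle M_cB_mV,\delta B_m\rangle+\langle RC_mM_o,\delta C_m\rangle .$$

Thus (4.10) is the map (4.2).

If $\theta'v=S\cdot\theta$, then (2.8) shows that $S+S^T=\delta Q=0$, and hence that $S\Omega-\Omega S=\delta P$ is diagonal. Since the $\omega_j$ are distinct, $S$ is both diagonal and skew-symmetric. So $S=0$ and $v=0$, and Theorem 4.4 applies. Q. E. D.

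### 4.4. The homotopy based on Ly's formulation

In this form (Ly *et al.*, 1985), $A_m$ is block diagonal with blocks $\begin{pmatrix}0&1\\ *&*\end{pmatrix}$, followed by one scalar block if $n_m$ is odd. The first row of $C_m$ is fixed as $c=(1,0,1,0,\dots)$. The vector $x$ lists the free entries of $A_m$, all of $B_m$, and the other rows of $C_m$. The map (WBW, (4.53)–(4.55)) lists the corresponding entries of $H_A,H_B,H_C$. When these are evaluated for $(A,B(\lambda),C(\lambda))$, it is the map (4.2).

**Theorem 4.6.** For Ly's form, the map (4.2) is transversal to zero for $0\le\lambda<1$ on the set where $\theta(x)\in\mathcal S$ and no two diagonal blocks of $A_m$ share an eigenvalue.

*Proof.* Each block is observable from its part of $c$. The spectra are disjoint, so $(A_m,c)$ is observable.

Suppose $\theta'v=S\cdot\theta$. Then $cS=0$, and each diagonal block $K$ of $A_m$ varies by a commutator with $K$. Thus $\delta\operatorname{tr}K=\delta\det K=0$, which for these blocks means $\delta K=0$. Hence $SA_m-A_mS=\delta A_m=0$, and $cA_m^kS=cSA_m^k=0$ for all $k\ge0$. Observability gives $S=0$, so $v=0$, and Theorem 4.4 applies. Q. E. D.

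The eigenvalue condition is automatic if $n_m\le2$. By minimality it is also automatic if $m=1$ or $l=1$. The auxiliary map that WBW introduce to avoid their rank assumption, their (4.61), is not needed on this domain and is not treated here.

## 5. COUNTEREXAMPLES AND PROJECTIVE PATHS

### 5.1. Frozen gramians

Suppose the gramians are computed from the given $(A,B,C)$, and only the explicit $B$, $C$ in (2.6) are replaced by $B(\lambda)$, $C(\lambda)$. At a point where $X$ and $Y$ have full column rank, the maps $\delta B_i\mapsto Y^T\delta B_i$ and $\delta C_i\mapsto\delta C_i\,X$ are onto. Then $D\rho$ is onto, as in Theorem 4.1. For Ly's form one adds the assumption of WBW that the $H_A$ components have a surjective $x$-derivative.

This is the argument of WBW. However, the full rank asserted in their Lemma 4.4 can fail at a zero of $\rho$, and transversality can fail with it.

**Proposition 5.1.** Let $n_m=1$, $B\ne0$ and $\operatorname{rank}C<l$. With frozen gramians, the map (4.10) is not transversal to zero.

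*Proof.* Here $Q=1$, $M_o=0$ and $M_c=Y^TX-P$, so

$$\rho=\big(Y^T[XB_m-B(\lambda)]V,\ \ R[C_m-C(\lambda)X]\big).$$

Choose $B_m$ with $BVB_m^T\ne0$, and $C_m\ne0$ with $C^TRC_m=0$. This point is in the domain, and (2.2) and (2.4) give $X\ne0$ and $Y=0$. For any $\lambda<1$, choose $a$ so that $B(\lambda)=XB_m$ and $C(\lambda)X=C_m$. Then $\rho=0$. The first component of $\rho$ has two vanishing factors, so its whole derivative is zero. Q. E. D.

A stable minimal system satisfying these hypotheses is

$$A=\begin{pmatrix}-1&0\\0&-2\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

With deformed gramians, no proof can rely on $D_a\rho$ alone. If $m=l=1$, then (4.2) depends on $a$ only through the $n$ numerator coefficients of $C(\lambda)(sI-A)^{-1}B(\lambda)$. So $D_a\rho$ has rank at most $n$ and is not onto when $n<2n_m$. This is why Theorem 4.4 varies $x$ as well.

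### 5.2. Shared eigenvalues in Ly's form

Suppose two blocks of $A_m$ share an eigenvalue. Its eigenspace then contains a vector $u\ne0$ with $cu=0$. Let $w^T$ be a left eigenvector for the same eigenvalue, and let $S$ be a nonzero real or imaginary part of $uw^T$.

Then $SA_m=A_mS$ and $cS=0$, so $S\cdot\theta=\theta'v$ for some $v$. Controllability gives $SB_m\ne0$, so $v\ne0$. By (4.8) and Lemma 4.3, $v^TD\rho=0$ whenever $\theta$ is stationary for $J(\cdot,p(\lambda))$. This happens, for instance, when $\theta$ reproduces the deformed transfer function exactly. The eigenvalue condition in Theorem 4.6 therefore cannot be dropped.

### 5.3. Paths in complex projective space

WBW also state, under hypotheses on the start system, that each isolated solution of the homogenized optimal projection equations is the limit of a homotopy path in $\mathbf P^N$ (their Theorem 5.4). That conclusion holds without those hypotheses. The argument is the standard one of polynomial continuation (see Sommese and Wampler, 2005), and no novelty is claimed for it.

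Two classical facts are used (Shafarevich, 2013).

(i) On an irreducible variety of dimension $d$, each component of the zero set of one equation has dimension at least $d-1$.

(ii) After normalization, a nonconstant morphism from an irreducible projective curve to $\mathbf P^1$ is a finite branched covering of compact Riemann surfaces.

**Theorem 5.2.** Let $f$ and $g$ be systems of $N$ homogeneous polynomials in $N+1$ complex variables, with $\deg f_j=\deg g_j$. For all $\gamma\ne0$ outside finitely many rays from the origin, each isolated zero $z^*\in\mathbf P^N$ of $f$ is the end point $z(1)$ of a continuous path $z:[0,1]\to\mathbf P^N$, smooth on $(0,1)$, along which $(1-\lambda)\gamma g+\lambda f=0$.

*Proof.* Let $\Gamma$ be an irreducible component through $(z^*,[0:1])$ of the set $\{sg(z)+tf(z)=0\}\subset\mathbf P^N\times\mathbf P^1$. Applying (i) $N$ times gives $\dim\Gamma\ge1$. The point is isolated in $\Gamma\cap\{s=0\}$, so $[s:t]$ is not constant on $\Gamma$, and (i) gives $\dim\Gamma=1$. Thus (ii) applies.

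For all but finitely many values of $\arg\gamma$, the arc $[(1-\lambda)\gamma:\lambda]$, $0<\lambda<1$, avoids the branch values. Since the covering is locally $w\mapsto w^k$, the arc has a smooth lift that extends to $[0,1]$ and ends over $(z^*,[0:1])$. Finally, $f$ has only finitely many isolated zeros. Q. E. D.

The theorem does not assert that $z(0)$ is a finite or nonsingular solution of the start system.

## 6. CONCLUSIONS

Transversality of the pseudogramian homotopy follows directly from $U_1W_1=I$. For canonical forms with deformed gramians it follows from one fact: at a stationary point, only changes of basis leave the full gradient of $J$ unchanged to first order. Each form then needs only a check of regularity. The check succeeds for the input normal form, and for Ly's form when its blocks have disjoint spectra. With frozen gramians the input normal form theorem fails. None of these results asserts boundedness of the real zero curves.

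## REFERENCES

Baratchart, L. (1986). Existence and generic properties of L² approximants for linear systems. *IMA J. Math. Control Inform.*, **3**, 89–101.

Chow, S. N., J. Mallet-Paret and J. A. Yorke (1978). Finding zeros of maps: homotopy methods that are constructive with probability one. *Math. Comp.*, **32**, 887–899.

Ge, Y., E. G. Collins, Jr., L. T. Watson and L. D. Davis (1994). An input normal form homotopy for the L² optimal model order reduction problem. *IEEE Trans. Autom. Contr.*, **39**, 1302–1305.

Hyland, D. C. and D. S. Bernstein (1985). The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore. *IEEE Trans. Autom. Contr.*, **AC-30**, 1201–1211.

Kabamba, P. T. (1985). Balanced forms: canonicity and parameterization. *IEEE Trans. Autom. Contr.*, **AC-30**, 1106–1109.

Lagauw, S., L. Kayser and B. De Moor (2026). Porteous meets Walsh: counting critical points for H₂-norm model order reduction using algebraic geometry behind multiparameter eigenvalue problems. arXiv:2611.00258.

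Ly, U.-L., A. E. Bryson and R. H. Cannon (1985). Design of low-order compensators using parameter optimization. *Automatica*, **21**, 315–318.

Shafarevich, I. R. (2013). *Basic Algebraic Geometry*, Vols. 1 and 2, 3rd ed. Springer, Heidelberg.

Sommese, A. J. and C. W. Wampler (2005). *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science.* World Scientific, Singapore.

Wang, Y., D. S. Bernstein and L. T. Watson (WBW). Convergence theory of probability-one homotopies for model order reduction. Manuscript.

Wilson, D. A. (1970). Optimum solution of model-reduction problem. *Proc. IEE*, **117**, 1161–1165.

Žigić, D., L. T. Watson, E. G. Collins, Jr. and D. S. Bernstein (1993). Homotopy approaches to the H² reduced order model problem. *J. Math. Systems, Estimation, Control*, **3**, 173–205.
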